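\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{A Short Proof of the Tight Bound for Classification Error Mismatches with Constrained Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that decides with a model distribution instead of the true distribution generally exceeds the Bayes error. Yang, Eminyan, Schl\"uter and Ney determined the smallest Kullback--Leibler divergence compatible with a given excess when the Bayes error is at most a threshold. We give a short, self-contained proof of their theorem. We reweight the model according to which of the two decision rules is correct and apply $\log z\geq 1-1/z$ once. Both segments of the bound, as well as the older unconstrained bound, come out of the same calculation. The argument also covers every loss function with values in $[0,1]$.
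\end{abstract}

\section{Introduction \& Related Work}

Statistical classifiers are judged by their error rate, but they are commonly trained with cross-entropy, that is, by reducing the Kullback--Leibler (KL) divergence between the true distribution and a model. It is therefore natural to ask how far the model's error can exceed the Bayes error at a given divergence. This excess is called the classification error mismatch.

Ney \cite{ney} bounded the mismatch by way of the total variation distance. Nussbaum-Thom et al.\ \cite{nussbaum} and Schl\"uter et al.\ \cite{schlueter} obtained the tight bound for unconstrained true distributions. For tasks with a small Bayes error, Foster and Krishnamurthy \cite{foster} proved improved rates, up to constant factors, for classifiers trained with the logarithmic loss. Yang et al.\ \cite[Theorem~2]{yang24} found the exact trade-off between divergence and mismatch when the Bayes error is at most a threshold. Their later paper \cite{yang25} applies this theorem and refers to \cite{yang24} for the proof. We know of no other proof.

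The proof in \cite{yang24} begins with an $f$-divergence bound for a single observation. Jensen's inequality and the chain rule turn this into a global bound, which settles one segment of the theorem. For the other segment, one lemma produces an observation on which the two decision rules agree, and a second bounds the mismatch after that observation is removed and the distribution renormalized. A further convexity argument concludes.

In this work, we replace all of these steps by one reweighting of the joint model distribution. The weight has a known form. Honda and Takemura \cite[Theorem~5]{honda} expressed the minimum KL divergence under a mean constraint as the maximum expected logarithm of an affine function, and Garivier et al.\ \cite{garivier} derived the easy half of that formula directly by a change of measure. Lemma~\ref{lem} below is an instance of this easy half, and we prove it in full. Comparing two classifiers through the events on which exactly one of them is correct is familiar from McNemar's test \cite{mcnemar}. Our contribution is the observation that these two elementary ideas together yield the whole tight bound.

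Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} contains the theorem and its complete proof, including tightness. Section~\ref{sec:more} records some by-products.

\section{Classification Error Mismatch}
\label{sec:def}

Let the classes $c\in\mathcal C$ and the observations $x\in\mathcal X$ range over discrete sets with at least two elements each. A true distribution $pr(c,x)$ and a model distribution $q(c,x)$ define the Bayes and the model-based decision rules
\begin{equation}
c_*^x\in\argmax_c pr(c,x),\qquad c_q^x\in\argmax_c q(c,x),
\end{equation}
with ties broken arbitrarily. Let $e_*(c,x)$ and $e_q(c,x)$ be the indicators of the errors $c\neq c_*^x$ and $c\neq c_q^x$. Their expectations under $pr$ are the Bayes error $E_*$ and the model-based error $E_q$. The error mismatch is
\begin{equation}
\Delta_q:=E_q-E_*\in[0,1].
\end{equation}
We compare it with the divergence
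\begin{equation}
\KL(pr\parallel q):=\sum_{x,c}pr(c,x)\log\frac{pr(c,x)}{q(c,x)}
\end{equation}
by means of the following function on $[0,1]$:
\begin{equation}
B(u):=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u).
\end{equation}
Logarithms are natural. As usual, a logarithm with coefficient zero contributes zero, and $p\log(p/0)=\infty$ for $p>0$.

\section{Refined Bound with a Constraint on $E_*$}
\label{sec:main}

\begin{theorem}[Yang et al.\ \cite{yang24}]
\label{thm}
If $E_*\leq t$, then
\begin{multline}
\KL(pr\parallel q)\geq\\
\begin{cases}
(\Delta_q+2t)\,B\Big(\dfrac{\Delta_q}{\Delta_q+2t}\Big), & \Delta_q<1-2t,\\[2mm]
B(\Delta_q), & \Delta_q\geq 1-2t,
\end{cases}
\label{eq:main}
\end{multline}
where the right-hand side is read as $0$ if $\Delta_q=t=0$. The bound is tight for every $t\geq0$ and every value of $\Delta_q$ in $[0,1]$.
\end{theorem}

The statement in \cite{yang24} assumes $t<1/2$, which we do not need. Taking $t=1$ gives the unconstrained KL bound of \cite{nussbaum,schlueter}, so that bound is also proved below.

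\subsection{Proof of the Bound}

Consider the error difference $d:=e_q-e_*\in\{-1,0,1\}$, and let
\begin{equation}
a:=pr(d=1),\qquad b:=pr(d=-1).
\end{equation}
Thus $a$ is the probability that only the model-based rule errs, and $b$ is the probability that only the Bayes rule errs. Hence
\begin{equation}
a-b=\Delta_q,\qquad b\leq E_*,\qquad a+b\leq1.
\label{eq:true}
\end{equation}
Since $c_q^x$ maximizes $q(\cdot,x)$, we also have
\begin{equation}
\sum_{x,c}q(c,x)\,d(c,x)=\sum_x\big(q(c_*^x,x)-q(c_q^x,x)\big)\leq0.
\label{eq:model}
\end{equation}

\begin{lemma}
\label{lem}
For every $u\in[0,1]$,
\begin{equation}
\KL(pr\parallel q)\geq a\log(1+u)+b\log(1-u).
\label{eq:lem}
\end{equation}
\end{lemma}

\begin{proof}
Let $u<1$, so that the weight $w:=1+ud$ is positive. At each pair $(c,x)$, the inequality $\log z\geq1-1/z$ with $z=pr/(qw)$ gives
\begin{equation}
pr\log\frac{pr}{q}\;\geq\;pr\log w+(pr-qw).
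\label{eq:point}
\end{equation}
This also holds, trivially, where $pr$ or $q$ vanishes. Now sum over all pairs. The first term on the right sums to the right-hand side of \eqref{eq:lem}. The second sums to $-u\sum_{x,c}qd$, which is nonnegative by \eqref{eq:model}. The case $u=1$ follows by letting $u\uparrow1$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm}]
Put
\begin{equation}
s:=\min\{\Delta_q+2t,\,1\},\qquad u:=\Delta_q/s,
\end{equation}
with $u:=0$ if $s=0$. On both segments, the right-hand side of \eqref{eq:main} is $sB(u)$. By \eqref{eq:true}, the sum $a+b=\Delta_q+2b$ lies between $\Delta_q$ and $s$. Therefore $u\in[0,1]$ and $r:=(s-a-b)/2\geq0$.

The numbers $a+r$ and $b+r$ have sum $s$ and difference $su$, so they equal $s(1+u)/2$ and $s(1-u)/2$. Adding $r\log(1-u^2)\leq0$ to the right-hand side of \eqref{eq:lem} gives
\begin{align*}
\KL(pr\parallel q)&\geq(a+r)\log(1+u)+(b+r)\log(1-u)\\
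&=sB(u).
\end{align*}
(If $u=1$, then $b=r=0$ and the terms with $\log0$ vanish.)
\end{proof}

The proof also explains the two segments. The probability $a+b$ that exactly one rule errs is at most $\Delta_q+2t$ and at most $1$, and these two limits cross at $\Delta_q=1-2t$.

\subsection{Tightness}

We use the extremal distributions of \cite{yang24}, written as one family for both segments. For $\Delta_q=0$, let $pr=q$ be a point mass. For a prescribed mismatch $\Delta\in(0,1]$, put $s:=\min\{\Delta+2t,1\}$ and $u:=\Delta/s\in(0,1]$. Given $\epsilon\in(0,1)$, place all the mass on three pairs:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & (c_1,x_1) & (c_1,x_2) & (c_2,x_2)\\ \hline
pr & 1-s & s(1+u)/2 & s(1-u)/2\\
q & 1-s & s(1-\epsilon)/2 & s(1+\epsilon)/2
\end{array}
\end{equation*}
The observation $x_1$ contributes no error. At $x_2$, the Bayes rule chooses $c_1$ and the model-based rule chooses $c_2$. Hence $\Delta_q=su=\Delta$ and $E_*=(s-\Delta)/2\leq t$. The divergence equals
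\begin{equation}
\frac{s(1+u)}{2}\log\frac{1+u}{1-\epsilon}+\frac{s(1-u)}{2}\log\frac{1-u}{1+\epsilon},
\end{equation}
which tends to $sB(u)$ as $\epsilon\downarrow0$. The right-hand side of \eqref{eq:main} is therefore the infimum of the divergence over all pairs with $E_*\leq t$ and the given mismatch. It is attained at $\epsilon=0$ if the model's tie is broken in favor of $c_2$. This completes the proof of Theorem~\ref{thm}.

\section{Further Bounds from the Same Proof}
\label{sec:more}

\subsection{Conditional KL-Divergence}

Given model posteriors $q(c|x)$, the class $c_q^x$ also maximizes the joint model $pr(x)q(c|x)$. Applying Theorem~\ref{thm} to this model shows that \eqref{eq:main} remains true with the conditional divergence
\begin{equation}
\sum_x pr(x)\sum_c pr(c|x)\log\frac{pr(c|x)}{q(c|x)}
\end{equation}
on the left. It also remains tight, because the extremal pairs above satisfy $q(x)=pr(x)$.

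\subsection{Linear Bounds}

Inserting $a=\Delta_q+b$ and $b\leq t$ into \eqref{eq:lem} gives, for every $u\in[0,1]$,
\begin{equation}
\KL(pr\parallel q)\geq\Delta_q\log(1+u)+t\log(1-u^2).
\end{equation}
For $t<1/2$, the choice $u=1-2t$ is the linear bound that \cite{yang25} deduces from Theorem~\ref{thm}.

\subsection{Bounded Loss Functions}

Let $\mathcal C$ be finite, and let $L(\hat c,c)\in[0,1]$ be the loss for deciding $\hat c$ when the class is $c$. An example is a normalized edit distance between sequences of bounded length. Let $c_*^x$ and $c_q^x$ minimize $\sum_c pr(c,x)L(\hat c,c)$ and $\sum_c q(c,x)L(\hat c,c)$ over $\hat c$. Set $e_*:=L(c_*^x,c)$ and $e_q:=L(c_q^x,c)$, and define $E_*$, $\Delta_q$ and $d$ from them as before. Then \eqref{eq:main} still holds.

To see this, write $d^{\pm}:=\max\{\pm d,0\}$, and let $a$ and $b$ be the expectations of $d^+$ and $d^-$ under $pr$. The relations \eqref{eq:true} hold because $d^-\leq e_*$ and $|d|\leq1$. The inequality $\sum_{x,c}qd\leq0$ holds by the choice of $c_q^x$. For $0\leq u<1$, concavity of the logarithm gives
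\begin{equation}
\log(1+ud)\geq d^+\log(1+u)+d^-\log(1-u),
\end{equation}
so summing \eqref{eq:point} again proves Lemma~\ref{lem}. The rest of the proof of the bound is unchanged. We do not claim tightness for each individual loss $L$.

\section{Conclusion}

We gave a direct proof of the tight bound of Yang et al.\ between the KL divergence and the classification error mismatch under a constrained Bayes error. The true distribution enters through only two probabilities, and the model only through the optimality of its own decision rule. One pointwise inequality for the logarithm then yields both segments of the bound, and it carries the bound over to all losses with values in $[0,1]$.

\end{document}
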